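# Dimension-free agnostic learning of qudit stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic learning of stabilizer states asks for a stabilizer state whose fidelity with an unknown $n$-qudit state is within $\varepsilon$ of the best possible, given that the best is at least $\tau$. Qi, Xu, Feng and Li solved this problem for pure inputs and odd prime local dimension $d$, with sample and time complexity $(d/\tau)^{O(d^2\log(1/\tau))}\,\mathrm{poly}(n,1/\varepsilon)$. We give an algorithm for mixed inputs and every integer $d\ge2$. It uses $O(n/\tau)+\tau^{-O(1)}\varepsilon^{-2}$ copies, independently of $d$, and at most five copies at a time. Its running time is $\tilde O(n^2/\varepsilon^2)\cdot(1/\tau)^{O(1+\log_p(1/\tau))}$, where $p$ is the least prime factor of $d$ and the hidden dependence on $d$ is polylogarithmic. The algorithm therefore runs in polynomial time whenever $p\ge(1/\tau)^{\Omega(1)}$. For qubits, it reduces the quasi-polynomial sample complexity of stabilizer bootstrapping to a polynomial. The term $n/\tau$ is optimal. Under the quantum exponential time hypothesis, the exponent $\log_p(1/\tau)$ is optimal up to an absolute constant for every $d$.

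## I. Introduction

Full tomography of an $n$-qudit state takes exponentially many copies, so an efficient learner has to exploit structure. A state prepared in a laboratory has such structure only approximately, and it is rarely pure. The agnostic model therefore allows an arbitrary input and asks the learner to compete with the best member of a fixed class. We study the class $\mathcal S_d^n$ of stabilizer states in $(\mathbb C^d)^{\otimes n}$.

**Definition 1 (Proper agnostic learning of stabilizer states).** The *stabilizer fidelity* of a state $\rho$ is $F_{\mathcal S}(\rho)=\max_{\phi\in\mathcal S_d^n}\langle\phi|\rho|\phi\rangle$. The learner receives $0<\varepsilon\le\tau\le1/2$ and copies of a state $\rho$ with $F_{\mathcal S}(\rho)\ge\tau$. With probability at least $2/3$, it must output stabilizer generators of a state $\psi\in\mathcal S_d^n$ such that
$$\langle\psi|\rho|\psi\rangle\ge F_{\mathcal S}(\rho)-\varepsilon .$$

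Since $\tau$ is only a lower bound, the restriction $\tau\le1/2$ loses nothing. The success probability can be amplified by repeating the learner and measuring the fidelity of each output.

Exact stabilizer states can be learned from $O(n)$ copies, both for qubits [Mon17] and for qudits of any dimension [ADIS25]. For the agnostic problem on qubits, Grewal et al. [GIKL24] obtained polynomial sample complexity with exponential time. The stabilizer bootstrapping algorithm of Chen et al. [CGYZ25] has sample and time complexity quasi-polynomial in $1/\tau$. Qi et al. [QXFL26] extended bootstrapping to pure states of qudits of odd prime dimension. Their bound is exponential in $d^2$ even for constant $\tau$. They left open the cases of composite dimension and of mixed inputs, and asked whether the dependence on $1/\tau$ can be polynomial. This leads to the following question.

> *Can stabilizer states be learned agnostically from mixed inputs in every dimension, and does the problem become harder as the dimension grows?*

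We show that they can be learned in every dimension, and that the exponent in the running time decreases as the prime factors of $d$ grow.

### A. Our results

All implied constants are absolute, and $\tilde O$ hides powers of $\log(nd/\varepsilon)$.

**Theorem 1.** *Let $d\ge2$ be an integer with least prime factor $p$. There is a quantum algorithm that solves the problem of Definition 1 for arbitrary mixed states using*
$$O\!\left(\frac n\tau\right)+\frac{\tau^{-O(1)}}{\varepsilon^2}\ \text{ copies}\qquad\text{and}\qquad \tilde O\!\left(\frac{n^2}{\varepsilon^2}\right)\cdot\left(\frac1\tau\right)^{O(1+\log_p(1/\tau))}\ \text{ time}.$$
*It holds at most five copies at a time, at most three if $d$ is odd, and at most two if $-1$ is a square modulo $d$. It uses only $\mathrm{poly}(n,\log d,1/\varepsilon)$ quantum gates, and the rest of the computation is classical.*

If $\tau\ge p^{-O(1)}$, the time is $\mathrm{poly}(n,\log d,1/\varepsilon)$. This includes constant $\tau$ in every dimension. It also includes $\tau=1/\mathrm{poly}(n)$ in every prime dimension $d\ge n^{\Omega(1)}$. Table I compares Theorem 1 with earlier proper learners.

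**Table I.** Proper agnostic learners for stabilizer states.

| Work | Input | Dimension | Copies | Time |
|---|---|---|---|---|
| [GIKL24] | pure | $2$ | $O(n/(\varepsilon^2\tau^4))$ | $2^{O(n/\tau^4)}/\varepsilon^2$ |
| [CGYZ25] | mixed | $2$ | $n(1/\tau)^{O(\log\frac1\tau)}+O(\varepsilon^{-2}\log^2\frac1\tau)$ | $n^2(n+\varepsilon^{-2})(1/\tau)^{O(\log\frac1\tau)}$ |
| [QXFL26] | pure | odd prime | $n\log n\,(d/\tau)^{O(d^2\log\frac1\tau)}+O(d\varepsilon^{-2}\log^2\frac1\tau)$ | $n^3\varepsilon^{-2}(d/\tau)^{O(d^2\log\frac1\tau)}$ |
| Theorem 1 | mixed | any | $O(n/\tau)+\tau^{-O(1)}\varepsilon^{-2}$ | $\tilde O(n^2\varepsilon^{-2})(1/\tau)^{O(1+\log_p\frac1\tau)}$ |

We have not optimized the constants in the exponents. For small $d$, our coefficient of $\varepsilon^{-2}$ in the number of copies is larger than in [CGYZ25, QXFL26]. Remark 1 gives a variant that recovers their coefficient and still has polynomial sample complexity.

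Omitting the last step of the algorithm gives an estimator of magic.

**Theorem 2.** *For every $d\ge2$, every $n$-qudit state $\rho$ and every $0<\varepsilon\le1/2$, one can estimate $F_{\mathcal S}(\rho)$ to within $\varepsilon$, with probability at least $2/3$, using $\varepsilon^{-O(1)}$ copies and $\tilde O(n)\cdot(1/\varepsilon)^{O(1+\log_p(1/\varepsilon))}$ time. At most five copies are held at a time.*

We complement Theorem 1 with two lower bounds. The *quantum exponential time hypothesis* asserts that, for some $\delta_0>0$, no bounded-error quantum algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta_0v})$.

**Theorem 3.** *Fix $d\ge2$ with least prime factor $p$, and consider the problem of Definition 1.*

*(a) If $\varepsilon\le\tau/4$, every learner needs $\Omega(n/\tau+1/\varepsilon^2)$ copies.*

*(b) Under the quantum exponential time hypothesis, there is a constant $c>0$, independent of $d$, such that no learner runs in time $\mathrm{poly}(n,1/\varepsilon)\cdot(1/\tau)^{c\log_p(1/\tau)}$. This holds even when $\varepsilon=\tau^8$.*

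### B. Our techniques

Let $M\le\mathbb Z_d^{2n}$ be the unsigned stabilizer group of an optimal state. Bootstrapping guesses an element of $M$, post-selects on one of its eigenspaces, and starts again with new samples. In [QXFL26], a round is guaranteed to raise the fidelity only by a factor $1+\Theta(d^{-2})$. In both [CGYZ25] and [QXFL26], each sequence of guesses consumes fresh copies. We make three changes.

*a) A flat sampling distribution.* We use a form of Bell difference sampling that is defined for every $d$ and every mixed state. Its distribution $q$ satisfies $q(M)\ge\mathrm{poly}(\tau)$ and $q(y)\le d^{-n}$ for all $y$. We prove two properties with constants independent of $d$. First, $q$ has substantial mass in $M$ outside any proper subgroup of $M$. Second, if two samples almost always commute, then almost all samples lie in one stabilizer group. We never estimate the expectation of an individual Weyl operator.

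*b) Commutation tests in place of bootstrapping rounds.* By flatness, a subgroup of index $K$ in $M$ has mass at most $1/K$, and every proper subgroup has index at least $p$. We deduce that $O(1+\log_p(1/\tau))$ suitable samples give a nearly exact membership test for $M$: a new sample is accepted if it commutes with all of them. We try every small subset of a single batch, as in the familiar quasi-polynomial algorithm for planted clique. A packing argument leaves only $\mathrm{poly}(1/\tau)$ subsets. One of them leads to a stabilizer group $N$ whose intersection with $M$ has index $\mathrm{poly}(1/\tau)$.

*c) Selecting the answer before learning it.* A few random elements of $N$ serve as a hash of its eigenbasis. They let us compress the input into a register whose size does not depend on $n$. In that register, the stabilizer states near $N$ become sparse vectors, so classical shadows estimate all their fidelities together. Only the winner is then learned in full, from $O(n/\tau)$ copies.

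### C. Related works

Bell difference sampling comes from [Mon17, GNW21]. Allcock et al. [ADIS25] extended it to all dimensions using sums of squares. Hinsche et al. [HEC25] treated stabilizer learning as Fourier sampling, and Holt and Subramanian [HS26] studied linearizations of the Weyl representation. Our sampler combines these ideas. For pure states in odd prime dimension, its three-copy version has the marginal distribution studied in [QXFL26].

Reducing anti-concentration to one qubit is due to [GIKL24], and using mutually unbiased bases in the qudit reduction is due to [QXFL26]. Raising the fidelity by post-selection is the central idea of [CGYZ25]. Tang and Steckmann [TS26] exploit commutation relations among noisy Bell samples, and reuse one batch for verification, to learn qubit stabilizer groups under Pauli noise.

For pure qubit states, Arunachalam et al. [ADGG26] give polynomial-time algorithms that either reach fidelity $\tau^{O(1)}$ with a stabilizer state, or reach $F_{\mathcal S}-\varepsilon$ with a superposition of stabilizer states. For the proper problem, the recent survey [BCDG26] lists [CGYZ25] as the best known algorithm. Bittel et al. [BEGMS26] study adaptive stabilizer learning with single-copy measurements.

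Theorem 3(a) is a routine application of the Holevo and Fano inequalities. Leone et al. [LEO26] showed that the exponential time hypothesis makes problems about the $n$-qubit stabilizer polytope require time exponential in $n^2$. Theorem 3(b) uses their idea of storing a quadratic number of variables in a stabilizer state, with an encoding whose constant is uniform in $p$.

### D. Organization

Section II fixes notation and describes the sampler. Section III proves its two structural properties. Section IV presents the algorithm and proves Theorems 1 and 2. Section V proves Theorem 3, and Section VI lists open problems. The Appendix proves the estimation lemma used in Section IV.

## II. Preliminaries

Put $\omega=e^{2\pi i/d}$, $D=d^n$ and $V=\mathbb Z_d^{2n}$. Logarithms without a subscript have base 2. A qudit is stored in $\lceil\log d\rceil$ qubits, and time counts bit operations and one- and two-qubit gates.

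### A. The symplectic form over $\mathbb Z_d$

For $x=(a,b)$ and $y=(a',b')$ in $V$, let $[x,y]=b\cdot a'-a\cdot b'\in\mathbb Z_d$. We say that $x$ and $y$ *commute* if $[x,y]=0$. We write $A^\perp$ for the group of elements commuting with all of $A$. Duality of finite abelian groups gives the following.

**Fact 1.** For subgroups $A,B\le V$ we have $|A||A^\perp|=D^2$, $(A^\perp)^\perp=A$, $(A+B)^\perp=A^\perp\cap B^\perp$, and
$$[A:A\cap B^\perp]=[B:B\cap A^\perp].$$

A subgroup $H$ is *isotropic* if $H\le H^\perp$. It is *Lagrangian* if $H=H^\perp$, or equivalently if it is isotropic of order $D$. For isotropic $G$ and $B$, define the isotropic group
$$G*B=(G\cap B^\perp)+B .$$
If $N$ is Lagrangian, then $|N*B|=|N\cap B^\perp|\,[B:B\cap N]=D$, so $N*B$ is Lagrangian.

The order of every subgroup of $V$ divides a power of $d$. Hence a proper inclusion of subgroups has index at least $p$.

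For a function $\pi$ on $V$, let $\hat\pi(x)=\sum_y\pi(y)\omega^{[x,y]}$. Then, for every subgroup $A$,
$$\pi(z+A^\perp)=\frac1{|A|}\sum_{x\in A}\hat\pi(x)\,\omega^{-[x,z]}.\tag{1}$$

### B. Weyl operators and stabilizer states

Let $X|j\rangle=|j+1\rangle$, $Z|j\rangle=\omega^j|j\rangle$ and $W_{(a,b)}=\bigotimes_jX^{a_j}Z^{b_j}$. With $x,y$ as above,
$$W_xW_y=\omega^{b\cdot a'}W_{x+y}=\omega^{[x,y]}W_yW_x .\tag{2}$$
Moreover $W_x^{2d}=I$, and $\operatorname{tr}W_x=0$ for $x\ne0$.

Let $H$ be isotropic, and let $\lambda(x)$ be the eigenvalue of $W_x$ on a joint eigenvector of $\{W_x:x\in H\}$. Then $x\mapsto\overline{\lambda(x)}W_x$ is a representation of $H$ whose character vanishes off $0$. So there are $|H|$ joint eigenspaces, each of dimension $D/|H|$. We call their projectors
$$\Pi=\frac1{|H|}\sum_{x\in H}\overline{\lambda(x)}\,W_x\tag{3}$$
the *$H$-projectors*. The *syndrome* of $\Pi$ is the list of values of $\lambda$ on given generators of $H$. By (2), conjugation by $W_z$ permutes the $H$-projectors. It fixes all of them if $z\in H^\perp$, and none otherwise.

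A *stabilizer state* is a unit vector in the range of an $N$-projector for a Lagrangian $N$. We do not require $N$ to be a free module. By (3), stabilizer states with Lagrangians $N\neq N'$ have fidelity at most $|N\cap N'|/D$. Hence distinct stabilizer states have fidelity at most $1/2$.

The *weight* of $\Pi$ is $\operatorname{tr}(\Pi\rho)$, and $\rho_\Pi=\Pi\rho\Pi/\operatorname{tr}(\Pi\rho)$ is the post-selected state. Let $w(H)$ be the largest weight of an $H$-projector. Thus $F_{\mathcal S}(\rho)$ is the maximum of $w(N)$ over Lagrangians $N$.

### C. Bell difference sampling in every dimension

Fix integers $c_1=1,c_2,\dots,c_r$ with $\sum_ic_i^2\equiv0\pmod d$ and $2\le r\le5$.

- If $-1$ is a square modulo $d$, we may take $r=2$.
- If $d$ is odd, we may take $r=3$. Solve the congruence modulo each prime factor, then use Hensel lifting and the Chinese remainder theorem.
- We may always take $r=5$, by writing $d-1$ as a sum of four squares.

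These integers depend only on $d$. They can be found in $\mathrm{poly}(\log d)$ time using Shor's factoring algorithm and the randomized algorithms of [RS86].

**Definition 2.** For a state $\rho$, let $g_\rho(y)=D^{-1}\operatorname{tr}(\rho W_y\rho W_y^\dagger)$. Let $q_\rho$ be the distribution of $\sum_ic_iy_i$, where $y_1,\dots,y_r$ are independent samples from $g_\rho$.

**Lemma 1.** *Both $g_\rho$ and $q_\rho$ are probability distributions bounded pointwise by $1/D$, and*
$$\hat g_\rho(x)=|\operatorname{tr}(\rho W_x)|^2,\qquad \hat q_\rho(x)=\prod_{i=1}^r\hat g_\rho(c_ix).$$
*A sample from $q_\rho$ can be obtained in $\tilde O(n)$ time by two measurements, each on $r$ copies of $\rho$.*

*Proof.* Clearly $0\le g_\rho\le1/D$. Expanding $\rho=D^{-1}\sum_x\operatorname{tr}(\rho W_x^\dagger)W_x$ gives
$$g_\rho(y)=D^{-2}\sum_x|\operatorname{tr}(\rho W_x)|^2\omega^{-[x,y]}.$$
This proves the formula for $\hat g_\rho$, and $\hat g_\rho(0)=1$. The formula for $\hat q_\rho$ follows by independence. Since $c_1=1$, the distribution $q_\rho$ is a mixture of translates of $g_\rho$, so $q_\rho\le1/D$.

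By (2) and the choice of the $c_i$, the operators $U_x=\bigotimes_iW_{c_ix}$ satisfy $U_xU_y=U_{x+y}$. Measure $U_x$ on $\rho^{\otimes r}$ for the $2n$ standard generators $x$ of $V$. Each of these operators acts on $r$ qudits. The outcome is an element $u\in V$, where $U_x$ has eigenvalue $\omega^{[x,u]}$, and $\mathbb E\,\omega^{[x,u]}=\prod_i\operatorname{tr}(\rho W_{c_ix})$. The difference of two independent outcomes therefore has Fourier transform $\hat q_\rho$. ∎

We refer to the pointwise bound as *flatness*. It implies that a subgroup of index $K$ in a Lagrangian has mass at most $1/K$.

**Lemma 2.** *Let $H$ be isotropic.*

*(a) We have $g_\rho(H^\perp)=\sum_\Pi\operatorname{tr}(\Pi\rho)^2$, summed over the $H$-projectors, and $w(H)^{2r}\le q_\rho(H^\perp)\le w(H)$.*

*(b) If $H$ is contained in a Lagrangian $N$, then $0\le w(H)-w(N)\le g_\rho(H^\perp\setminus N)^{1/2}$.*

*(c) Let $\Pi$ be an $H$-projector of weight $u>0$, and let $\sigma=\rho_\Pi$. Then $g_\sigma$ and $q_\sigma$ are supported on $H^\perp$. Every union $E$ of cosets of $H$ satisfies*
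$$g_\rho(E)\ge u^2g_\sigma(E),\qquad q_\rho(E)\ge u^{2r}q_\sigma(E).$$

*Proof.* (a) The identity follows from (1), (3) and Parseval's identity on $H$. It gives $w(H)^2\le g_\rho(H^\perp)\le w(H)$. Since $\hat q_\rho\le\hat g_\rho$, equation (1) gives $q_\rho(H^\perp)\le g_\rho(H^\perp)$. Since $H^\perp$ is a group, $q_\rho(H^\perp)\ge g_\rho(H^\perp)^r$.

(b) Each $H$-projector $\Pi$ is a sum of $N$-projectors $\Pi'$, so $w(H)\ge w(N)$. By (a),
$$g_\rho(H^\perp\setminus N)=\sum_\Pi\Big(\operatorname{tr}(\Pi\rho)^2-\sum_{\Pi'\preceq\Pi}\operatorname{tr}(\Pi'\rho)^2\Big).$$
Every summand is nonnegative. The summand of the heaviest $\Pi$ is at least $w(H)^2-w(N)w(H)\ge(w(H)-w(N))^2$.

(c) Part (a) gives $g_\sigma(H^\perp)=1$, and hence $q_\sigma(H^\perp)=1$. Let
$$\bar\rho=\frac1{|H|}\sum_{x\in H}W_x\rho W_x^\dagger=\sum_{\Pi'}\Pi'\rho\Pi',$$
where $\Pi'$ now ranges over the $H$-projectors. The operator $W_y\bar\rho W_y^\dagger$ commutes with all of them, and $\bar\rho\succeq u\sigma$. Therefore
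$$g_\rho(y+H)=\frac{|H|}D\operatorname{tr}(\bar\rho W_y\bar\rho W_y^\dagger)\ge u^2\frac{|H|}D\operatorname{tr}(\sigma W_y\sigma W_y^\dagger)=u^2g_\sigma(y+H).$$
The event $\sum_ic_iy_i\in E$ depends only on the cosets $y_i+H$, so the bound for $q$ follows. ∎

### D. Standard algorithmic primitives

*Linear algebra.* For subgroups of $V$ given by at most $t$ generators, we can solve linear systems and compute at most $t$ generators of $A\cap B^\perp$ in time $n\cdot\mathrm{poly}(t,\log d)$. This is elimination over $\mathbb Z_d$ [SM98].

*Syndrome measurements.* If $H$ is isotropic with $t$ generators, phase estimation modulo $2d$ writes the $H$-syndrome coherently into a register using $\tilde O(nt)$ gates. The required Fourier transforms can be implemented to error $\xi$ with $\mathrm{poly}(\log d,\log(1/\xi))$ gates [HH00]. We choose $\xi$ so that the total error of the algorithm is at most $0.01$, and treat all gates as exact from now on.

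*Estimating weights.* Measure the $H$-syndrome on $O(\gamma^{-2}\log(1/\delta))$ copies. By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], with probability $1-\delta$ every $H$-projector has empirical frequency within $\gamma$ of its weight. In that case the most frequent projector has weight at least $w(H)-2\gamma$.

**Fact 2 (Classical shadows [HKP20]).** The fidelities of an unknown $m$-qubit state with $L$ given pure states can all be estimated to within $\gamma$, with probability $1-\delta$, from $O(\gamma^{-2}\log(L/\delta))$ single-copy random Clifford measurements. The estimator needs only the overlaps of the given states with the observed qubit stabilizer states.

If a given state has at most $K$ nonzero amplitudes, listed explicitly, each overlap in Fact 2 is a sum of $K$ terms. It can be computed to the required precision in time $K\cdot\mathrm{poly}(m,\log(1/\gamma))$.

## III. Anti-concentration and rigidity of Bell difference sampling

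From now on, $\phi$ is a stabilizer state attaining $F=F_{\mathcal S}(\rho)\ge\tau$, and $M$ is its Lagrangian. We write $g=g_\rho$, $q=q_\rho$ and $\mu=\tau^{2r}$. Lemma 2(a) gives $q(M)\ge\mu$.

### A. Anti-concentration

For pure states in odd prime dimension, Qi et al. [QXFL26] proved the next statement with the bound $(d-1)F^6/(4d^3)$.

**Theorem 4.** *Every proper subgroup $T$ of $M$ satisfies $q(M\setminus T)\ge F^{2r}/16$.*

*Proof.* By enlarging $T$, we may assume that $\ell=[M:T]$ is prime. The group $T^\perp/T$ has order $\ell^2$ and carries a nondegenerate alternating pairing. So it is not cyclic, and it is isomorphic to $\mathbb Z_\ell^2$. Its $\ell+1$ subgroups of order $\ell$ lift to Lagrangians $M_0=M,M_1,\dots,M_\ell$. These cover $T^\perp$ and meet pairwise in $T$.

Let $\Pi$ be the $T$-projector whose range contains $\phi$. It has rank $\ell$. Let $u$ be its weight, and put $\sigma=\rho_\Pi$ and $f=F/u$. By optimality of $\phi$, each stabilizer state in the range of $\Pi$ has fidelity at most $f$ with $\sigma$. For each $j$, exactly $\ell$ of the $M_j$-projectors lie under $\Pi$. Lemma 2(a) therefore gives
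$$1/\ell\le g_\sigma(M_j)\le f\qquad(0\le j\le\ell).$$

We claim that $g_\sigma(M\setminus T)\ge f^2/16$. Suppose first that $1/\ell\le3f/4$. Let $f_1=f,f_2,\dots,f_\ell$ be the weights in $\sigma$ of the $M$-projectors under $\Pi$. Flatness gives $g_\sigma(T)\le1/\ell$, so
$$g_\sigma(M\setminus T)\ge\sum_if_i^2-\frac1\ell=\sum_i\Big(f_i-\frac1\ell\Big)^2\ge\frac{f^2}{16}.$$
Suppose next that $1/\ell>3f/4$. Since $g_\sigma$ is supported on $T^\perp$,
$$1=g_\sigma(M)+\sum_{j=1}^\ell g_\sigma(M_j\setminus T)\le g_\sigma(M)+\ell\big(f-g_\sigma(T)\big).$$
Rearranging gives
$$g_\sigma(M\setminus T)\ge\Big(1-\frac1\ell\Big)g_\sigma(M)+\frac1\ell-f\ge\frac3{2\ell}-f>\frac f8 .$$
This proves the claim. By Lemma 2(c), $g(M\setminus T)\ge F^2/16$.

Finally, write a sample from $q$ as $y_1+z$ with $z=\sum_{i\ge2}c_iy_i$. We have $z\in M$ with probability at least $g(M)^{r-1}\ge F^{2r-2}$. Since $\hat g\ge0$, equation (1) gives $g(T-z)\le g(T)$. So for each fixed $z\in M$,
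$$\Pr[y_1+z\in M\setminus T]=g(M)-g(T-z)\ge F^2/16 .\qquad∎$$

**Corollary 1.** *Let $T\le M$ have index at most $K$. With probability $1-\delta$, a batch of $\lceil16\log K/(\delta\mu)\rceil$ samples from $q$ contains at most $\log_pK$ elements that generate a subgroup $B\le M$ with $T+B=M$.*

*Proof.* Start from $T$, scan the samples, and adjoin each one that lies in $M$ but outside the current group. Each addition multiplies the order by at least $p$. By Theorem 4, the expected wait for the next addition is at most $16/\mu$ until $M$ is reached. Apply Markov's inequality to the total waiting time. ∎

### B. Rigidity and filters

A state $\sigma$ is *aligned* with a Lagrangian $N$ if $q_\sigma(N)\ge0.9$. By flatness, a state is aligned with at most one Lagrangian. Put
$$\nu_\sigma(x)=\Pr_{y\sim q_\sigma}\big[[x,y]\ne0\big],\qquad\beta_\sigma=\mathbb E_{x\sim q_\sigma}\,\nu_\sigma(x).$$
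If $x\notin N$, then $N\cap x^\perp$ is a proper subgroup of $N$ and has mass at most $1/2$. Alignment with $N$ therefore implies
$$\nu_\sigma(x)\le0.1\ \ (x\in N),\qquad\nu_\sigma(x)\ge0.4\ \ (x\notin N).\tag{4}$$

The next theorem makes alignment testable. Its proof adapts the classical argument that a set with very small doubling is close to a subgroup.

**Theorem 5.** *If $\beta_\sigma\le1/400$, then $\sigma$ is aligned with some Lagrangian.*

*Proof.* Let $S_j=\{x:\nu_\sigma(x)\le j/40\}$. These sets are symmetric, contain $0$, and satisfy $S_i+S_j\subseteq S_{i+j}$. Markov's inequality gives $q_\sigma(S_1)\ge0.9$, so $|S_1|\ge0.9D$ by flatness.

On the other hand, $\hat q_\sigma\ge\max\{0,1-2\nu_\sigma\}$ and $\sum_x\hat q_\sigma(x)=D^2q_\sigma(0)\le D$. Hence $|S_2|\le10D/9$ and $|S_5|\le4D/3$.

If $x\in S_4$, then $S_1$ and $x+S_1$ both lie in $S_5$, so they intersect. Thus $S_4\subseteq S_1-S_1\subseteq S_2$. It follows that $N=S_2$ is a subgroup.

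If some $x\in N$ were not in $N^\perp$, flatness would give $q_\sigma(N\cap x^\perp)\le|N|/(2D)\le5/9$. Then $\nu_\sigma(x)\ge0.9-5/9>1/20$, which is a contradiction. So $N$ is isotropic. Finally $[N^\perp:N]=D^2/|N|^2<2$, so $N$ is Lagrangian. ∎

**Definition 3.** A *filter* for a Lagrangian $N$ is an $H$-projector $\Pi$, for some isotropic $H$, such that $\rho_\Pi$ is aligned with $N$.

A filter may have far fewer than $n$ generators. It nevertheless lets us sample as much of $N$ as we need.

**Lemma 3.** *Suppose we are given a filter of weight at least $u$ for an unknown Lagrangian $N$. Let $A\le V$ be generated by $h$ elements, and let $\gamma,\delta\in(0,1/2]$. For some $t=O(h+\log(1/\gamma\delta))$, we can use $O(t/u)$ copies of $\rho$ to find $t$ generators of a group $G$ such that, with probability $1-\delta$,*
$$G\le N\quad\text{and}\quad g(E)\le\gamma^2,\qquad\text{where }E=\{x\in V:(A+\langle x\rangle)\cap G^\perp\not\subseteq N\}.$$
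*In that case $A\cap G^\perp\subseteq N$. The time is that of $O(t/u)$ measurements of the filter, plus $\tilde O(nt\log(t/\delta))$.*

*Proof.* Let $j=\lceil\log(2/(\gamma^2\delta))\rceil$ and $t=2(h+j+3)$. Post-selecting $O(t/u)$ copies on the filter gives copies of a state $\sigma$ aligned with $N$. From $q_\sigma$, draw a main batch of size $O(t)$ and a reference batch of size $O(\log(t/\delta))$. Keep an element of the main batch if it commutes with at least three quarters of the reference batch. Output the first $t$ elements kept.

By (4) and Chernoff bounds, except with probability $\delta/2$ the copies suffice and the output consists of the first $t$ samples that lie in $N$. It is thus enough to analyze a group $G$ generated by $t$ independent samples from $q_\sigma(\cdot\mid N)$.

Fix $x$ and put $A'=A+\langle x\rangle$. If $x\in E$, then $G^\perp$ contains some $z\in A'$ whose order modulo $N$ is a prime $\ell$. Whether $z\in G^\perp$ depends only on $z$ modulo $N$. The group $A'/(A'\cap N)$ has $h+1$ generators, so it has at most $\ell^{h+1}$ elements of order $\ell$.

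For each such $z$, Fact 1 gives $[N:N\cap z^\perp]=\ell$. So one generator of $G$ commutes with $z$ with probability at most $1/(0.9\ell)\le\ell^{-1/2}$. Consequently
$$\Pr[x\in E]\le\sum_{\ell\ge2}\ell^{h+1-t/2}=\sum_{\ell\ge2}\ell^{-j-2}\le2^{-j}.$$
By Markov's inequality, $g(E)\le\gamma^2$ except with probability $\delta/2$. Finally, $A\cap G^\perp\not\subseteq N$ would force $E=V$. ∎

We record two special cases. If $A=0$, then $G^\perp\setminus N\subseteq E$, so Lemma 2(b) gives $0\le w(G)-w(N)\le\gamma$. If $A=V$, then $G^\perp\subseteq N$, so $G=N$.

## IV. Agnostic learning via commutation tests

Fix a small absolute constant $\delta$. In this section, "with high probability" means with probability $1-O(\delta)$. Recall that $\mu=\tau^{2r}$, and set
$$\eta=\frac{(\mu/4)^{4r}}{1600},\qquad K=\frac{32}{\mu^2},\qquad\gamma=\frac\varepsilon{1000},\qquad\Lambda=\Big(\frac1\tau\Big)^{1+\log_p(1/\tau)}.$$
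Every subroutine has a fixed budget of copies. It aborts if the budget is exhausted, or if it is asked to measure a group that is not isotropic. The resource bounds thus hold on all inputs.

**Step 1: Find a short list of filters.**

We first show that commuting with a few samples is nearly the same as belonging to $M$. The choice of $T$ in the proof is the usual device for passing to a piece on which a distribution is well spread.

**Lemma 4.** *There is $k=O(1+\log_p(1/\tau))$ with the following property. With high probability, a batch of $\tau^{-O(1)}$ samples from $q$ contains at most $k$ elements that generate a subgroup $H_*\le M$ with $q(H_*^\perp\setminus M)\le\eta$.*

*Proof.* Choose $T\le M$ to maximize $q(T)[M:T]^{1/2}$. Comparison with $M$ and flatness give
$$\mu\le q(T)[M:T]^{1/2}\le[M:T]^{-1/2}.$$
Hence $[M:T]\le\mu^{-2}$ and $q(T)\ge\mu^2$. If $z\notin T^\perp$, then $T\cap z^\perp$ has index at least $p$ in $T$. By the choice of $T$,
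$$q(T\cap z^\perp)\le p^{-1/2}q(T).$$

Let $k_1=\lceil2\log_p(1/\delta\eta)\rceil$. In an infinite sequence of samples, let $H_1$ be generated by the first $k_1$ that lie in $T$. These are independent with distribution $q(\cdot\mid T)$, so
$$\mathbb E\,q(H_1^\perp\setminus T^\perp)\le p^{-k_1/2}\le\delta\eta .$$
By Markov's inequality, with high probability $q(H_1^\perp\setminus T^\perp)\le\eta$, and these elements occur among the first $\lceil k_1/(\delta\mu^2)\rceil$ samples.

By Corollary 1, with high probability at most $\log_p(\mu^{-2})$ elements of the batch generate a group $B$ with $T+B=M$. Put $H_*=H_1+B$. Then $H_*^\perp\cap T^\perp\subseteq(T+B)^\perp=M$. So $H_*^\perp\setminus M\subseteq H_1^\perp\setminus T^\perp$. ∎

To recognize useful subgroups without knowing $M$, define for isotropic $H$
$$\beta(H)=\Pr_{y,y'\sim q}\big[y,y'\in H^\perp\text{ and }[y,y']\ne0\big].$$

> **Algorithm 1: Find filters.**
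> 1. Draw the batch of Lemma 4. A *candidate* is an isotropic group generated by at most $k$ of its elements.
> 2. Draw $O(\eta^{-2}\log\Lambda)$ fresh pairs of samples from $q$. Let $\tilde q$ be the empirical distribution of their first entries, and let $\tilde\beta(H)$ be the empirical value of $\beta(H)$.
> 3. Keep the candidates with $\tilde q(H^\perp)\ge3\mu/4$ and $\tilde\beta(H)\le3\eta$.
> 4. Greedily choose a maximal family of kept candidates in which distinct members satisfy $\tilde q(H^\perp\cap H'^\perp)\le\mu^2/16$.
> 5. For each member $H$, estimate the weights of the $H$-projectors to within $\mu/8$, and output the most frequent one.

**Theorem 6.** *Algorithm 1 uses $\tau^{-O(1)}$ copies and $\tilde O(n)\Lambda^{O(1)}$ time, and outputs at most $4/\mu$ projectors. With high probability, one of them is a filter of weight at least $\mu/4$ for a Lagrangian $N$ with $[M:M\cap N]\le K$.*

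*Proof.* If the family contained $m=\lceil4/\mu\rceil$ members, inclusion–exclusion for $\tilde q$ would give
$$1\ge\frac{3m\mu}4-\binom m2\frac{\mu^2}{16}\ge4\Big(\frac34-\frac18\Big),$$
which is false. So it has at most $4/\mu$ members. There are $\tau^{-O(k)}=\Lambda^{O(1)}$ candidates, and the resource bounds follow.

By Hoeffding's inequality, with high probability the empirical values of $q(H^\perp\cap H'^\perp)$ and $\beta(H)$ are accurate to within $\eta$ for all candidates $H,H'$, including $H=H'$. Assume this and the conclusion of Lemma 4.

We have $q(H_*^\perp)\ge\mu$. Since $M$ is isotropic, we also have $\beta(H_*)\le2\eta$. So $H_*$ is kept. By maximality, the family has a member $H$, possibly $H_*$ itself, with
$$q(H_*^\perp\cap H^\perp)\ge\mu^2/16-\eta .\tag{5}$$
Since $H$ was kept, $\beta(H)\le4\eta$ and $w(H)\ge q(H^\perp)\ge\mu/2$. With high probability, the projector $\Pi$ output for $H$ has weight $u\ge\mu/4$. Put $\sigma=\rho_\Pi$.

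The event defining $\beta(H)$ depends only on the cosets $y+H$ and $y'+H$. Lemma 2(c) therefore gives
$$\beta_\sigma\le u^{-4r}\beta(H)\le1/400.$$
By Theorem 5, $\Pi$ is a filter for some Lagrangian $N$.

For $z\in H^\perp\setminus N$, the set $H^\perp\setminus z^\perp$ is a union of cosets of $H$. Its $q_\sigma$-mass is at least $0.4$ by (4), so its $q$-mass is at least $0.4u^{2r}$. Summing over $z$ gives $\beta(H)\ge0.4u^{2r}q(H^\perp\setminus N)$. Hence
$$q(H^\perp\setminus N)\le10\eta u^{-2r}\le\mu^2/160 .$$
Together with (5) and Lemma 4, this yields
$$q(M\cap N)\ge\frac{\mu^2}{16}-2\eta-\frac{\mu^2}{160}\ge\frac1K .$$
Flatness now gives $[M:M\cap N]\le K$. ∎

**Step 2: Search near each filter.**

Let $\Pi_0$ be a $G$-projector. A $(G*B)$-projector is *compatible* with $\Pi_0$ if their eigenvalues agree on $G\cap B^\perp$. The next lemma, proved in the Appendix, estimates the weights of many compatible projectors together.

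**Lemma 5.** *Let $G$ be isotropic and let $A\le V$ satisfy $A\cap G^\perp\subseteq G$. Suppose each is given by at most $t$ generators. Let $\Pi_0$ be a $G$-projector, and let $B_1,\dots,B_L\le A$ be isotropic groups with $[B_i:B_i\cap G]\le K$, each also given by at most $t$ generators.*

*For each $i$, at most $K$ of the $(G*B_i)$-projectors are compatible with $\Pi_0$. All their weights can be estimated to within $\gamma$, with probability $1-\delta'$, from $O(\gamma^{-2}\log(LK/\delta'))$ single-copy measurements. Each copy requires $\tilde O(n)\,\mathrm{poly}(t)$ gates and $\tilde O(n)\,\mathrm{poly}(t,K,L)$ classical time.*

> **Algorithm 2: Local search from a projector output by Algorithm 1.**
> 1. Draw $h=\lceil16\log K/(\delta\mu)\rceil$ fresh samples $z_1,\dots,z_h$ from $q$, and let $A=\langle z_1,\dots,z_h\rangle$.
> 2. Apply Lemma 3 to the given projector with $A$, $\gamma$ and $u=\mu/4$. Call the result $G_0$, and put $G=G_0+(A\cap G_0^\perp)$.
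> 3. Let $\mathcal B$ consist of the isotropic groups $B$ generated by at most $\log_pK$ of the $z_i$ for which $[B:B\cap G]\le K$.
> 4. Measure the $G$-syndrome on $O(1/\tau)$ copies. For each observed projector $\Pi_0$, apply Lemma 5 to $\mathcal B$ with $\delta'=\delta^2\tau$.
> 5. Return the group $J=G*B$ whose projector received the largest estimate.

Lemma 5 applies because $A\cap G^\perp\subseteq A\cap G_0^\perp\subseteq G$.

**Theorem 7.** *Algorithm 2 uses $\tau^{-O(1)}\varepsilon^{-2}$ copies and $\tilde O(n/\varepsilon^2)\Lambda^{O(1)}$ time. Suppose its input is a filter of weight at least $\mu/4$ for a Lagrangian $N$ with $[M:M\cap N]\le K$. Then, with high probability, its output $J$ is contained in a Lagrangian $N'$ such that*
$$g(J^\perp\setminus N')\le\gamma^2\qquad\text{and}\qquad w(N')\ge F-3\gamma .\tag{6}$$

*Proof.* All groups involved have $\tau^{-O(1)}+O(\log(1/\varepsilon))$ generators. Also $|\mathcal B|\le(h+1)^{\log_pK}=\Lambda^{O(1)}$. The resource bounds follow from Lemmas 3 and 5.

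Assume the conclusion of Lemma 3 for $G_0$, with exceptional set $E$. Then $G\le N$ and $A\cap G=A\cap N$.

We first show that every $B\in\mathcal B$ satisfies
$$(G*B)^\perp\setminus(N*B)\subseteq E .\tag{7}$$
Let $x\notin E$ belong to $(G*B)^\perp=(G^\perp+B)\cap B^\perp$. Choose $z\in B$ with $x-z\in G^\perp$. Then $x-z\in(A+\langle x\rangle)\cap G_0^\perp\subseteq N$. Since also $x-z\in B^\perp$, we get $x\in N*B$. This proves (7).

Next we show that a projector of weight at least $F$ is examined. Apply Corollary 1 with $T=M\cap N$. With high probability, at most $\log_pK$ of the $z_i$ generate a group $B_*$ with $(M\cap N)+B_*=M$. We have
$$[B_*:B_*\cap G]=[B_*:B_*\cap N]=[M:M\cap N]\le K,$$
so $B_*\in\mathcal B$. The Lagrangian $N*B_*$ contains $M$ and hence equals it. In particular $G*B_*\le M$. So $\phi$ lies in the range of a $(G*B_*)$-projector $\Pi_*$, whose weight is at least $F$.

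The sum of the $G$-projectors $\Pi_0$ with $\Pi_0\phi\ne0$ fixes $\phi$, so it has weight at least $F$. With high probability, line 4 observes such a $\Pi_0$. For $x\in G\cap B_*^\perp$, the identity $W_x\Pi_0\phi=\Pi_0W_x\phi$ shows that $\Pi_0$ and $\Pi_*$ have the same eigenvalue at $x$. Thus $\Pi_*$ is compatible with $\Pi_0$ and is examined.

With high probability all estimates are accurate to within $\gamma$. The returned group $J=G*B$ then has $w(J)\ge F-2\gamma$. Put $N'=N*B$. The first inequality in (6) follows from (7), and the second from Lemma 2(b). ∎

**Step 3: Validate and compare the results.**

We do not know which projector from Step 1 is the useful one. We therefore check every output of Step 2 on fresh copies.

> **Algorithm 3: Score an isotropic group $J$.** Each line is run with failure probability $O(\delta\mu)$.
> 1. Estimate the weights of the $J$-projectors to within $\tau/16$. Let $\Pi$ be the most frequent one. Reject if its frequency is below $\tau/2$.
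> 2. For $\sigma=\rho_\Pi$, estimate $\beta_\sigma$ to within $1/1600$. Reject if the estimate exceeds $1/800$.
> 3. Apply Lemma 3 to $\Pi$ with $A=0$, $\gamma$ and $u=\tau/4$, obtaining $G$.
> 4. Let $v$ be an estimate of $w(G)$ to within $\gamma$. Return $(\Pi,v)$.

**Lemma 6.** *Algorithm 3 uses $\tau^{-O(1)}\varepsilon^{-2}$ copies. The following statements hold except with probability $O(\delta\mu)$.*

*(a) If it returns $(\Pi,v)$, then $\Pi$ is a filter of weight at least $\tau/4$ for a Lagrangian $N$ with $|v-w(N)|\le2\gamma$. This does not require $F\ge\tau$.*

*(b) If $J$ lies in a Lagrangian $N'$ satisfying (6), then it returns a pair, and $N=N'$.*

*Proof.* A projector that passes line 1 has weight at least $\tau/4$. So line 2 needs $O(\tau^{-1}\log(1/\delta\mu))$ copies, and the bound on copies follows.

(a) If line 2 passes, then $\beta_\sigma<1/400$, so $\Pi$ is a filter by Theorem 5. The case $A=0$ of Lemma 3 gives $|w(G)-w(N)|\le\gamma$.

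(b) Line 1 passes because $w(J)\ge w(N')\ge\tau-3\gamma$. By Lemma 2(c) and (6),
$$g_\sigma(V\setminus N')=g_\sigma(J^\perp\setminus N')\le16\gamma^2/\tau^2\le16\cdot10^{-6}.$$
A union bound over the $r\le5$ terms in Definition 2 gives $q_\sigma(V\setminus N')\le8\cdot10^{-5}$. Hence $\sigma$ is aligned with $N'$, and $\beta_\sigma\le16\cdot10^{-5}<1/1600$. So line 2 passes. ∎

**Step 4: Learn the winner.**

*Proof of Theorem 1.* Run Algorithm 1, run Algorithm 2 on each of its at most $4/\mu$ outputs, and run Algorithm 3 on each resulting group. Let $(\Pi,v)$ be the returned pair with the largest $v$. By Theorems 6 and 7 and Lemma 6, with high probability such a pair exists and $v\ge F-5\gamma$. Moreover, $\Pi$ is a filter of weight at least $\tau/4$ for a Lagrangian $N$ with $w(N)\ge F-7\gamma$. So far we have used $\tau^{-O(1)}\varepsilon^{-2}$ copies and $\tilde O(n/\varepsilon^2)\Lambda^{O(1)}$ time.

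Apply Lemma 3 to $\Pi$ with $A=V$, $h=2n$ and accuracy parameter $1/2$. With high probability, $O(n/\tau)$ copies yield $O(n)$ generators of $N$. This takes $\tilde O(n^2)\tau^{-O(1)}$ time.

Finally, measure the $N$-syndrome on $O(\gamma^{-2})$ copies, in time $\tilde O(n^2/\varepsilon^2)$. Output the generators together with the most frequent syndrome. With high probability, they describe a stabilizer state of fidelity at least
$$w(N)-2\gamma\ge F-9\gamma\ge F-\varepsilon .$$
For small enough $\delta$, the total failure probability is below $1/3$.

The only operation on several copies is the sampler of Lemma 1, applied to $r$ copies of $\rho$ or of a post-selected state. Each copy undergoes $\mathrm{poly}(n,\log d,1/\varepsilon)$ gates. ∎

*Proof of Theorem 2.* Run Steps 1–3 with $\tau=\varepsilon$. Output the largest score, or $0$ if there is none. By Lemma 6(a), with high probability the output lies in $[0,F+2\gamma]$. This suffices if $F<\varepsilon$. If $F\ge\varepsilon$, the output is also at least $F-5\gamma$ with high probability. ∎

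**Remark 1.** For prime $d$, one can instead use $n\tau^{-O(1)}+O(d\varepsilon^{-2}\log^2(1/\tau))$ copies and $\mathrm{poly}(n,d,1/\varepsilon)\Lambda^{O(1)}$ time. In line 2 of Algorithm 2, apply Lemma 3 with $V$ in place of $A$, and abort unless the result is Lagrangian. The compatible projectors of line 4 are then explicit stabilizer states, and we list them without estimating their weights. By the proof of Theorem 7, the combined list has length $L=\Lambda^{O(1)}$ and contains $\phi$ with high probability. Qudit Clifford shadows estimate the fidelities of $L$ stabilizer states to within $\varepsilon/2$ from $O(d\varepsilon^{-2}\log L)$ copies [HKP20, MYZ25]. We output the state with the largest estimate, as in [QXFL26].

## V. Lower bounds

### A. Sample complexity

*Proof of Theorem 3(a).* Each symmetric matrix $S$ over $\mathbb Z_d$ gives a Lagrangian $\{(a,Sa)\}$, so $|\mathcal S_d^n|\ge d^{n(n+3)/2}$. Choose $\phi\in\mathcal S_d^n$ uniformly, and let
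$$\rho_\phi=\tau|\phi\rangle\langle\phi|+(1-\tau)I/D .$$
A valid output $\psi$ has $|\langle\psi|\phi\rangle|^2\ge1-\varepsilon/\tau>1/2$, so $\psi=\phi$. By convexity, the relative entropy of $\rho_\phi$ with respect to $I/D$ is at most $\tau n\log d$. For a learner that uses $m$ copies, the Holevo and Fano inequalities give
$$m\tau n\log d\ge\tfrac13n(n+3)\log d-1 .$$
Hence $m\ge n/(3\tau)$.

Now take two orthogonal stabilizer states and mix them with probabilities $\frac12\pm2\varepsilon$, in either order. A valid output has fidelity at least $\frac12+\varepsilon$ with its input. No state achieves this for both mixtures, since their average has operator norm $\frac12$. So the learner distinguishes two coins with biases $\frac12\pm2\varepsilon$, which takes $\Omega(\varepsilon^{-2})$ samples. ∎

### B. Time complexity

We use the standard normal form of stabilizer states in prime dimension. Put $\zeta=e^{2\pi i/p}$.

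**Fact 3 ([HDD05]).** A stabilizer state $\psi$ in prime dimension $p$ is supported on an affine subspace. The ratio of any two of its nonzero amplitudes is a $2p$-th root of unity. If the support is the whole space, then $\psi(z)=\zeta^{\sum_{i<j}S_{ij}z_iz_j}\prod_j\theta_j(z_j)$ for some $S_{ij}\in\mathbb F_p$ and some functions $\theta_j$.

*Proof of Theorem 3(b).* By the sparsification lemma [IPZ01] and the standard splitting of variables [Tov84], we may assume, after decreasing $\delta_0$, that the hypothesis holds for formulas of the following kind. Each clause has at most three variables, and each variable occurs in at most three clauses.

Take such a formula with $v$ variables. Put $b=\lfloor\log p\rfloor$ and $k=\lceil6\sqrt{v/b}\,\rceil$. We may assume that $v$ is large enough that $k\ge19$.

*From the formula to a matrix.* Assign the variables greedily to $k$ rows, so that variables sharing a clause get different rows and each row gets at most $2v/k+1$ variables. At each step, we exclude at most six rows for the first condition. We also exclude the at most $k/2$ rows that already have $2v/k$ or more variables. So a row is always available.

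Next assign the clauses greedily to $k$ columns. An occurrence of a variable in a clause belongs to the cell given by the variable's row and the clause's column. We require each cell to hold at most $b$ occurrences. A row has at most $3(2v/k+1)/b$ full cells. So a clause is excluded from at most $9(2v/k+1)/b\le k/2+9<k$ columns, and the assignment succeeds.

For $Q\in\mathbb F_p^{k\times k}$, read the $b$ lowest bits of $Q_{ij}$ as truth values for the occurrences in cell $(i,j)$. A row is *bad* if it gives two occurrences of one variable different values. A column is *bad* if it falsifies one of its clauses. Let $\mathrm{bad}(Q)$ count the bad rows and columns. The formula is satisfiable exactly when $\mathrm{bad}(Q)=0$ for some $Q$.

*From the matrix to a state.* Suppose first that $d=p$. Let $n=2k$ and $P=p^{2k}$, and define the stabilizer states
$$|\phi_Q\rangle=P^{-1/2}\sum_{x,y\in\mathbb F_p^k}\zeta^{x^{\mathsf T}Qy}|x,y\rangle .$$
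Expand the indicator that row $i$ is bad in the characters $\zeta^{e_i^{\mathsf T}Qy}$. Expand the indicator that column $j$ is bad in the characters $\zeta^{x^{\mathsf T}Qe_j}$. Summing the $2k$ expansions gives a vector $|u\rangle$, computable in time $P^{O(1)}$, with
$$\langle u|\phi_Q\rangle=P^{-1/2}\,\mathrm{bad}(Q),\qquad\|u\|\le2k .$$
The norm bound follows from Parseval's identity. Let $\mathcal A$ be the set of points $(x,y)$ with $x=0$ or $y=0$, and define
$$R=|0\rangle\langle0|-\tfrac12\big(|0\rangle\langle u|+|u\rangle\langle0|\big)-P^3\sum_{z\in\mathcal A}(|z\rangle-|0\rangle)(\langle z|-\langle0|).$$

For a stabilizer state $\psi$ there are three cases.

1. Its amplitudes are not constant on $\mathcal A$. By Fact 3, one of them differs from $\psi(0)$ by at least $P^{-1/2}/p\ge1/P$. So $\langle\psi|R|\psi\rangle\le1+2k-P\le0$.
2. Its amplitudes vanish on $\mathcal A$. Then $\langle\psi|R|\psi\rangle=0$.
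3. Its amplitudes equal a nonzero constant on $\mathcal A$. By Fact 3, it has full support and equals some $\phi_Q$ up to a phase. Then $\langle\psi|R|\psi\rangle=(1-\mathrm{bad}(Q))/P$.

Thus the maximum of $\langle\psi|R|\psi\rangle$ over stabilizer states is $1/P$ if the formula is satisfiable, and at most $0$ otherwise.

We have $\|R\|\le P+2P^4\le P^5$. So $\rho=(R+2P^5I)/\Theta$ is a state, where $\Theta=\operatorname{tr}(R+2P^5I)\le3P^6$. Some computational basis state has fidelity at least $1/P$ with $\rho$. Take $\tau=1/P$ and $\varepsilon=\tau^8<1/(P\Theta)$. A valid output of the learner then has fidelity greater than $2P^5/\Theta$ exactly when the formula is satisfiable.

*Composite dimensions.* For general $d$, embed $\rho$ using $|j\rangle\mapsto|jd/p\rangle$ on each qudit. The image of the embedding is the range of a $T$-projector $\Pi$, where $T=\{0\}\times p\mathbb Z_d^n$. On this range, the operators $W_x$ with $x\in T^\perp$ act as the Weyl operators of dimension $p$. So the stabilizer states in the range are exactly the embedded ones.

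If $\psi$ is any stabilizer state, with Lagrangian $N$, then $\Pi\psi$ is zero or a joint eigenvector for $N*T$. It is therefore a multiple of an embedded stabilizer state, with norm at most one. Hence the embedding preserves $F_{\mathcal S}(\rho)$, and the same threshold decides satisfiability.

*Running time.* A copy of $\rho$ can be prepared to error $\xi$ with $\mathrm{poly}(P,\log(1/\xi))$ gates. We take $\xi$ to be $0.01$ divided by the learner's time bound. The fidelity of the output can be computed in time $d^{O(k)}$. For fixed $d$, these costs are $2^{o(v)}$.

Since $\log p\le2b$, a learner with the stated running time would decide the formula in time
$$2^{o(v)}\,p^{4ck^2}\le2^{(288c+o(1))v}.$$
Taking $c=\delta_0/300$ contradicts the hypothesis. ∎

## VI. Conclusion

Stabilizer states can be learned properly and agnostically from mixed inputs in every local dimension, with a polynomial number of copies that does not depend on the dimension. This settles the questions of [QXFL26] about composite dimensions and mixed states. For mixed inputs, it also answers their question about polynomial dependence on $1/\tau$. Such dependence is achieved when $p\ge(1/\tau)^{\Omega(1)}$, and it is impossible for fixed $d$ under the quantum exponential time hypothesis.

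Several questions remain.

1. Can the term $\tau^{-O(1)}\varepsilon^{-2}$ be reduced to $O(\varepsilon^{-2})$ with the same running time?
2. Can single-copy measurements achieve a comparable running time for small constant $\tau$?
3. The hard instances in Theorem 3(b) are mixed. Does the same bound, uniform in $p$, hold for pure inputs?

## Appendix: Estimating the weights of compatible projectors

*Proof of Lemma 5.* Call a $G$-syndrome $\alpha$ *reachable* if its projector is $W_z\Pi_0W_z^\dagger$ for some $z\in A$. By (2), this is a linear system in the coefficients of $z$ with respect to the generators of $A$. Fix a deterministic algorithm that decides reachability and returns a solution $s(\alpha)\in A$.

Process a copy of $\rho$ as follows. Write its $G$-syndrome $\alpha$ coherently into a register of $O(t\log d)$ qubits. Controlled on $\alpha$ being reachable, apply $W_{s(\alpha)}^\dagger$ to the copy, and uncompute the workspace. Then discard the copy. For reachable $\alpha,\alpha'$, the resulting state $\rho'$ of the register satisfies
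$$\langle\alpha|\rho'|\alpha'\rangle=\operatorname{tr}\big(\Pi_0W_{s(\alpha)}^\dagger\,\rho\,W_{s(\alpha')}\Pi_0\big).\tag{8}$$
We show that each required weight is the fidelity of $\rho'$ with a known sparse vector.

Fix $B=B_i$, and put $J=G*B$ and $b=[B:B\cap G]\le K$. The hypothesis gives $B\cap G^\perp=B\cap G$. Hence, by Fact 1, the group $G\cap B^\perp$ has index $b$ in both $G$ and $J$. So exactly $b$ of the $J$-projectors are compatible with $\Pi_0$. They can be listed by extending the eigenvalues of $\Pi_0$ from $G\cap B^\perp$ to $J$, one generator of $B$ at a time.

Let $\Pi$ be one of them, with eigenvalues $\lambda$. Expand $\Pi_0$ using (3). We have $\Pi W_x\Pi=0$ for $x\notin J^\perp$, and $G\cap J^\perp=G\cap B^\perp$. Compatibility therefore gives $\Pi\Pi_0\Pi=\Pi/b$. In other words,
$$\Pi=\Gamma\Gamma^\dagger,\qquad\text{where }\Gamma=\sqrt b\,\Pi\Pi_0 .$$

Now expand $\Pi$ using (3). The operators $\overline{\lambda(x)}W_x$ form a representation of $J$, and those with $x\in G\cap B^\perp$ act as the identity on the range of $\Pi_0$. So if $C\subseteq B$ is a set of representatives for $B/(B\cap G)$, then
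$$\Gamma=b^{-1/2}\sum_{x\in C}\overline{\lambda(x)}\,W_x\Pi_0 .$$

For $x\in C$, let $\alpha_x$ be the syndrome of $W_x\Pi_0W_x^\dagger$. These syndromes are reachable. They are distinct because $B\cap G^\perp=B\cap G$. Moreover $x-s(\alpha_x)\in A\cap G^\perp\subseteq G$. So $W_x\Pi_0$ equals $W_{s(\alpha_x)}\Pi_0$ times a phase, which we can compute from (2) and the syndrome of $\Pi_0$. Thus
$$\Gamma=\sum_\alpha v_\alpha W_{s(\alpha)}\Pi_0$$
for a known unit vector $v$ with $b$ nonzero entries. By (8),
$$\langle v|\rho'|v\rangle=\operatorname{tr}(\Gamma^\dagger\rho\Gamma)=\operatorname{tr}(\Pi\rho).$$

There are at most $LK$ such vectors, and $\rho'$ is the same for all of them. Applying Fact 2 to $\rho'$ proves the lemma. ∎

## References

[ADGG26] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, "Marton's conjecture in polynomial time," arXiv:2609.20771, 2026.

[ADIS25] J. Allcock, J. F. Doriguello, G. Ivanyos and M. Santha, "Reconquering Bell sampling on qudits: stabilizer learning and testing, quantum pseudorandomness bounds, and more," arXiv:2510.06848, 2025.

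[BCDG26] J. Briët, D. Castro-Silva, A. Dutt and T. Gur, "Additive combinatorics and quantum information theory," arXiv:2612.18993, 2026.

[BEGMS26] L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki, "Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements," arXiv:2610.02031, 2026.

[CGYZ25] S. Chen, W. Gong, Q. Ye and Z. Zhang, "Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation," *STOC*, 2025, pp. 429–438.

[GIKL24] S. Grewal, V. Iyer, W. Kretschmer and D. Liang, "Improved stabilizer estimation via Bell difference sampling," *STOC*, 2024.

[GNW21] D. Gross, S. Nezami and M. Walter, "Schur–Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations," *Commun. Math. Phys.* 385, 2021.

[HDD05] E. Hostens, J. Dehaene and B. De Moor, "Stabilizer states and Clifford operations for systems of arbitrary dimensions and modular arithmetic," *Phys. Rev. A* 71, 042315, 2005.

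[HEC25] M. Hinsche, J. Eisert and J. Carrasco, "The abelian state hidden subgroup problem: Learning stabilizer groups and beyond," arXiv:2505.15770, 2025.

[HH00] L. Hales and S. Hallgren, "An improved quantum Fourier transform algorithm and applications," *FOCS*, 2000.

[HKP20] H.-Y. Huang, R. Kueng and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nature Physics* 16, 2020.

[HS26] I. Holt and S. Subramanian, "Learning quantum symmetries," arXiv:2609.38085, 2026.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.* 63, 2001.

[LEO26] L. Leone, J. Eisert and S. F. E. Oliviero, "The unbearable hardness of deciding about magic," arXiv:2602.22330, 2026.

[Mas90] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.* 18, 1990.

[Mon17] A. Montanaro, "Learning stabilizer states by Bell sampling," arXiv:1707.04012, 2017.

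[MYZ25] C. Mao, C. Yi and H. Zhu, "Qudit shadow estimation based on the Clifford group and the power of a single magic gate," *Phys. Rev. Lett.* 134, 2025.

[QXFL26] W. Qi, B. Xu, S. Feng and L. Li, "Agnostic learning of qudit stabilizer states," arXiv:2607.15559, 2026.

[RS86] M. O. Rabin and J. O. Shallit, "Randomized algorithms in number theory," *Comm. Pure Appl. Math.* 39, 1986.

[SM98] A. Storjohann and T. Mulders, "Fast algorithms for linear algebra modulo $N$," *ESA*, 1998.

[Tov84] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.* 8, 1984.

[TS26] L. Tang and T. Steckmann, "Learning noise-robust stabilizer structure via Bell sampling," arXiv:2610.03307, 2026.
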